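# Balanced Sudoku Matchings for Particle Simulation of the Homogeneous Boltzmann Equation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study particle simulation of the spatially homogeneous Boltzmann equation for hard spheres in three dimensions. We read a Sudoku Latin square as a perfect matching between two sorted groups of $n$ particles, and we draw it with correlated coin flips in $\mathcal O(n\log^3 n)$ operations. The average of a kernel over the $n$ matched pairs is an unbiased estimator of its average over all $n^2$ pairs. Its variance is $\mathcal O(n^{-2}\log^4 n)$ if the kernel has bounded derivatives up to an order of at least half its number of variables. From these matchings we build a scheme in which $N$ equally weighted particles undergo only elastic collisions, with no time step and $\mathcal O(N\log^{7/2}N)$ operations. We prove that its root mean square error is at most $N^{-1}\exp(\mathcal O(\sqrt{\log N}))$, against $N^{-1/2}$ for Monte Carlo. This holds at a fixed final time, for a solution with Gaussian tails, low-discrepancy initial velocities, and a $C^3$ cost function whose derivatives grow at most polynomially. The solution need not be smooth or have a density. No method with $N$ equally weighted particles has a better exponent.

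## 1 Introduction

We consider a spatially homogeneous gas of hard spheres. Its velocity distribution $f_t$ is a probability measure on $\mathbb R^3$ governed by the Boltzmann equation, and we want to estimate a mean cost $\int c\,df_T$, such as a component of the stress or of the heat flux. The standard tool is direct simulation Monte Carlo [8], in which $N$ particles collide in randomly selected pairs. It conserves momentum and energy exactly and requires no regularity of the solution. Its convergence was proved in [26], and quantitative estimates for the underlying particle system are given in [20, 23]. Its statistical error is of order $N^{-1/2}$, so an accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ operations. Simulating only the deviation from equilibrium [6] reduces the constant but not the exponent. Spectral methods [21] can be much more accurate, but their error bounds require a smooth density.

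Attempts to obtain a quasi-Monte Carlo rate for this problem go back to Lécot [15, 16] and to Babovsky et al. [5]. Lécot treated a simplified model, sorted the particles at every step, and drove the collisions by low-discrepancy points. Sorting later became the basis of *Array-RQMC* for Markov chains [17] and of sequential quasi-Monte Carlo [13]. Array-RQMC was recently applied, with good empirical results, to a Fokker–Planck model in which collisions are replaced by a diffusion [22]. For hard spheres, we know of no conservative particle scheme of nearly linear cost that has been proved to improve the Monte Carlo exponent.

Our starting point is the work of El Haddad, El Maalouf, Lécot and L'Ecuyer [11]. They advance $N$ sorted copies of a chain on a discrete ordered state space by *Sudoku Latin square sampling*, and prove a variance bound of order $N^{-3/2}$. They observe that the Latin property uses each copy exactly once. They also name particle problems as their motivation, and continuous and multi-dimensional states as open directions; simple stratification in several dimensions is treated in [12]. In [11], the Latin property does not change the proved rate. For collisions it is exactly what conservation requires, since the pairs that collide simultaneously must form a matching.

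The aim of this paper is to show that a suitably drawn Sudoku matching gives mean square error $N^{-2+o(1)}$ for the Boltzmann equation, at nearly linear cost. Theorem 1 concerns the matching itself and holds for smooth kernels in every dimension. Theorem 2 concerns hard spheres, under the assumptions listed in the abstract. Given the initial velocities, it lowers the cost of accuracy $\varepsilon$ to $\varepsilon^{-1-o(1)}$.

Several ingredients are borrowed. The correlated signs come from the self-balancing walk of Alweiss, Liu and Sawhney [4], and the form of Lemma 1 follows [14]. Such walks have been used for quadrature in [7, 10], where they select points from a given list. Here the selection must be a perfect matching, and the list of $n^2$ pairs is too long to be read. The description of dyadic nets by binary switches appears in [1], and rounding one binary digit at a time in [18]. Wild's expansion [27] was turned into Monte Carlo schemes in [24, 25]. Our Fourier estimate rests on Bobylev's identity [9]. The new elements are the balanced matching and its analysis, and a stability estimate that carries its accuracy through the nonlinear equation, although the collision rate is not smooth.

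Sect. 2 describes the scheme, and Sect. 3 contains the error analysis. Sect. 4 gives examples, including a lower bound. The technical proofs are collected in Sect. 5, and Sect. 6 discusses what remains open.

## 2 Particle Simulations of the Boltzmann Equation

We write $\mu\varphi:=\int\varphi\,d\mu$. For $v,w\in\mathbb R^3$, put
$$y:=\frac{v+w}2,\qquad z:=\frac{v-w}2,\qquad r:=|z|.$$
A collision with direction $\sigma\in S^2$ replaces $v,w$ by $v':=y+r\sigma$ and $w':=y-r\sigma$. With $d\sigma$ the uniform probability on the sphere, let
$$\mathcal D\varphi(v,w):=\int_{S^2}\big(\varphi(v')+\varphi(w')-\varphi(v)-\varphi(w)\big)\,d\sigma .$$
A family of probability measures $(f_t)_{0\le t\le T}$ solves the Boltzmann equation if, for every bounded continuous $\varphi$,
$$f_t\varphi=f_0\varphi+\frac12\int_0^t\!\!\iint|v-w|\,\mathcal D\varphi(v,w)\,f_s(dv)f_s(dw)\,ds. \tag{1}$$
We assume that, for some $\omega>0$ and $M<\infty$,
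$$\int e^{\omega|v|^2}f_t(dv)\le M,\qquad 0\le t\le T. \tag{2}$$
Every $f_0$ of finite energy has a unique conservative solution [19, Theorem 1.5]. This solution satisfies (2), for some $\omega$ and $M$, whenever $f_0$ has a density with a finite Gaussian moment [3, Theorem 2]. Our proofs use only (1) and (2).

Arithmetic operations, comparisons, integer parts, elementary functions and uniform random numbers have unit cost. Every routine below uses fresh random numbers, and a routine with input size $n$ uses the parameter $L:=\lceil\log_2(2n)\rceil$. We denote by $\mathbb B$ the closed unit ball of $\mathbb R^3$.

### 2.1 Balanced Signs

Let $Z_1,\dots,Z_m$ be vectors of a Euclidean space. Put $\kappa^2:=1+\max_j|Z_j|^2$, $\lambda:=10\kappa^2\log(2m)$ and $W_0:=0$. The *walk* of [4] proceeds as follows. For $j=1,\dots,m$, let $t_j$ be $\langle W_{j-1},Z_j\rangle/\lambda$, clipped to $[-1,1]$. Take $\tilde s_j=1$ with probability $(1-t_j)/2$ and $\tilde s_j=-1$ otherwise, and set $W_j:=W_{j-1}+\tilde s_jZ_j$. At the end, multiply all the $\tilde s_j$ by one independent fair sign. Each resulting sign $s_j$ is then fair.

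The vectors will be made of local monomials. Fix an integer $q\ge1$. The *cubes of level* $l\ge0$ in $\mathbb R^d$ are the sets $2^{-l}(k+[0,1)^d)$, $k\in\mathbb Z^d$. The vector $\Phi_l(x)$ has one coordinate for each such cube and each multi-index $\alpha$ with $|\alpha|<q$. This coordinate is $(2^lx-k)^\alpha$ if $x$ lies in the cube, and $0$ otherwise. Thus $\Phi_l(x)$ has a bounded number of nonzero coordinates, all in $[0,1]$.

We say that signs are *balanced for* signed measures $\nu_1,\dots,\nu_m$ on $\mathbb B$ if they come from the walk with $Z_j=(\nu_j\Phi_l)_{0\le l\le L}$ and $d=q=3$.

### 2.2 Balanced Sudoku Matching

Let $n=2^m$, and consider points $a_1,\dots,a_n\in[-1,1]^{d_1}$ and $b_1,\dots,b_n\in[-1,1]^{d_2}$, with repetitions allowed. Fix an integer $q\ge(d_1+d_2)/2$. We construct a random permutation $\pi$ in three steps.

**(S1) Sorting.** Let $h$ be a Hilbert curve from $[0,1]$ onto $[-1,1]^{d_1}$; it is Hölder continuous with exponent $1/d_1$. Give each $a_i$ a number $t(a_i)$ with $|a_i-h(t(a_i))|\le2^{-L}$, and relabel the points by increasing order of these numbers. Sort the $b_k$ in the same way.

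**(S2) Vectors.** At stage $j\in\{0,\dots,m\}$, the $a_i$ are cut into $2^j$ equal *blocks* of consecutive points. For a block $A$ with halves $A^+$ and $A^-$, put
$$\nu_A:=\frac1{|A|}\Big(\sum_{a\in A^+}\delta_a-\sum_{a\in A^-}\delta_a\Big).$$
Let $l_A$ be the largest $l\in\{0,\dots,L\}$ such that $A$ has diameter at most $2^{1-l}$ in the maximum norm. For $b\in[-1,1]^{d_2}$, the vector $\Psi_A(b)$ has two parts:

- The *common part* consists of $\int\Phi_l(a,b)\,\nu_A(da)$ for $0\le l\le l_A$, and of zeros for $l_A<l\le L$. All blocks use the same coordinates for this part.
- The *private part* consists of $\Phi_l(b)$ for $l_A\le l\le L$. It is placed in coordinates reserved for $A$.

**(S3) Switching.** Each block $A$ owns a set $B_A$ of $|A|$ of the points $b_k$. At stage $0$, the single block owns them all. To pass from stage $j$ to stage $j+1$, divide each $B_A$ into couples $(b,b')$ of consecutive members. Run the walk once, on all $n/2$ couples, with the vectors $\Psi_A(b)-\Psi_A(b')$. The sign $+1$ gives $b$ to $A^+$ and $b'$ to $A^-$, and the sign $-1$ does the opposite. At stage $m$, the block $\{a_i\}$ owns one point $b_{\pi(i)}$.

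The matching has the following properties.

- **(P1)** $\mathbb P(\pi(i)=k)=1/n$ for all $i,k$.
- **(P2)** For $0\le j\le m$, if the $n\times n$ grid is divided into rectangles of size $2^{m-j}\times2^j$, each rectangle contains exactly one pair $(i,\pi(i))$.

Indeed, at each stage a given point goes to either half with conditional probability $1/2$, which gives (P1). For (P2), divide the $b_k$ into runs of $2^j$ consecutive points. By induction, each $B_A$ of stage $j$ contains one point of each run, because its couples then lie in the runs of length $2^{j+1}$. When $m$ is even, the cases $j=0,m/2,m$ of (P2) are the Sudoku conditions of [11].

### 2.3 Shuffling and Colliding

**Shuffling.** To shuffle $n$ points of $\mathbb B$, form couples $(x_j,x_j')$ and draw signs balanced for the measures $\delta_{x_j}-\delta_{x_j'}$. According to its sign, each couple sends one member to the first half of the list and the other to the second half. An unpaired point goes to the first half. Treat both halves recursively, with the same $L$. An *interval* is a set of consecutive positions in the final list.

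**Colliding.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
$$\beta(v,w):=r\,\chi(|v|^2+|w|^2)=r\,\chi(2|y|^2+2r^2)\in[0,1].$$
Two groups of $n=2^m$ velocities in $\mathbb B$ collide as follows.

**(C1) Partners.** Match the groups as in Sect. 2.2, with $d_1=d_2=q=3$. This gives pairs $(v_j,w_j)$, with associated values $y_j,r_j,\beta_j$.

**(C2) Directions.** Divide the sphere into $n$ cells of equal area, using $2^{\lceil m/2\rceil}$ bands of equal height and $2^{\lfloor m/2\rfloor}$ equal sectors. Draw one uniform point in each cell, independently, and write it as $\sigma(u)$, where
$$\sigma(u):=(\sin\pi u_1\cos\pi u_2,\ \sin\pi u_1\sin\pi u_2,\ \cos\pi u_1),\qquad u\in[0,1]\times[-1,1].$$
Match these points $u$ with the points $(y_j,r_j)$, using $d_1=2$, $d_2=4$ and $q=3$. Pair $j$ receives a direction $\sigma_j$, hence tentative velocities $v_j',w_j'$. Put $\nu_j:=\delta_{v_j'}+\delta_{w_j'}-\delta_{v_j}-\delta_{w_j}$.

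**(C3) Acceptance.** Let $\eta_j$ be $\beta_j$ rounded down to a multiple of $2^{-L}$. For $l=L,\dots,1$, consider the $j$ for which $\eta_j$ is an odd multiple of $2^{-l}$. Draw signs balanced for the corresponding $\nu_j$, and replace $\eta_j$ by $\eta_j+s_j2^{-l}$. At the end $\eta_j\in\{0,1\}$, and collision $j$ is performed if $\eta_j=1$.

A pair with $\beta_j=0$ takes no part in (C3). Every other pair has $|v_j|^2+|w_j|^2<1$, so all velocities remain in $\mathbb B$.

### 2.4 The Complete Scheme

Put
$$R:=\sqrt{8\omega^{-1}\log N},\qquad\Lambda:=2RT,\qquad\tau:=1-e^{-\Lambda},\qquad p_k:=(1-\tau)\tau^{k-1}.$$
We take $N$ large enough that $R\ge1$ and $Np_1\ge2$. Let $K$ be the largest $k$ with $Np_k\ge2k$, and define
$$\gamma_k:=\int_0^\tau(1-x)x^{k-2}\,dx,\qquad m_k:=\lfloor N\gamma_k/2\rfloor\qquad(k\ge2).$$
The input consists of $N$ deterministic velocities of modulus at most $R$. Divide them by $R$; they form *class* $1$. Then, for $k=1,\dots,K$, do the following.

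**(W1)** If $k\ge2$, then for each $i=1,\dots,k-1$ take an unused interval of length $m_k$ from class $i$, and another from class $k-i$. Cut both intervals into pieces according to the binary expansion of $m_k$, and let corresponding pieces collide. All $2(k-1)m_k$ particles involved leave their classes and form class $k$.

**(W2)** Shuffle class $k$. Later steps take its intervals from left to right.

Finally, multiply all velocities by $R$. Their empirical measure is $\widehat\mu_T$.

We check that no class runs out of particles. Class $k$ is created with $N_k$ particles, where $N_1=N$ and $N_k=2(k-1)m_k$ for $k\ge2$. It keeps $\ell_k:=N_k-2\sum_{k<j\le K}m_j$ of them. We have $\sum_{j>k}\gamma_j=\tau^k/k$ for $k\ge1$, and $(k-1)\gamma_k=p_k+\tau^k/k$ for $k\ge2$. Hence
$$\ell_k\ge Np_k-2(k-1)\ge2\quad(1\le k\le K),\qquad\sum_{k\le K}\ell_k=N. \tag{3}$$
In particular, $m_k\ge1$ for $2\le k\le K$.

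## 3 Convergence Analysis

We denote by $\|X\|_p$ the $L^p$ norm of a random variable. For a continuous function $G$ on $\mathbb R^d$, we denote by $\|G\|_{(q)}$ the largest essential supremum of $|\partial^\alpha G|$ over $|\alpha|\le q$, with weak derivatives. The constant $C$ may change from line to line. Before Sect. 3.4, it depends only on the dimensions, on $q$ and on the fixed cutoff functions. Lemmas 1 to 5 and Theorem 1 are proved in Sect. 5.

### 3.1 Balanced Signs

**Lemma 1.** *For any real numbers $x_1,\dots,x_m$ and any vector $\theta$, the signs of the walk satisfy*
$$\Big\|\sum_js_jx_j\Big\|_4\le C\kappa\sqrt{\log(2m)}\,\Big(|\theta|^2+\sum_j\big(x_j-\langle\theta,Z_j\rangle\big)^2\Big)^{1/2}.$$

**Lemma 2.** *Let $m\le2^L$, and let $\nu_1,\dots,\nu_m$ be signed measures on $\mathbb B$ of total variation at most $4$. Signs balanced for these measures satisfy*
$$\Big\|\sum_js_j\,\nu_j\varphi\Big\|_4\le C\min\big(L^{3/2}\|\varphi\|_{(3)},\ L\sqrt m\,\|\varphi\|_{(0)}\big).$$

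### 3.2 Balanced Sudoku Matching

**Theorem 1.** *In the setting of Sect. 2.2, the matching is computed in $\mathcal O(nL^3)$ operations. For a real function $H$ on $\mathbb R^{d_1+d_2}$, the estimator*
$$\widehat H:=\frac1n\sum_iH(a_i,b_{\pi(i)})\qquad\text{of}\qquad\overline H:=\frac1{n^2}\sum_{i,k}H(a_i,b_k)$$
*has the following properties.*

1. *It is unbiased.*
2. *If $\|H\|_{(q)}<\infty$, then $\operatorname{Var}(\widehat H)\le CL^4n^{-2}\|H\|_{(q)}^2$.*
3. *For every $H$, if $V$ is the variance of $H$ over the $n^2$ pairs, then*
$$\operatorname{Var}(\widehat H)\le CL^2V/n,\qquad\|\widehat H-\overline H\|_4\le CL^2n^{-1/2}\sup|H|.$$

*Remark 1.* The matching does not depend on $H$, and nothing is assumed about the distribution of the points. The exponent in part 2 is optimal. Take $d_1=d_2=1$, $a_1=1$ and all other $a_i=0$, and let half of the $b_k$ equal $1$ and the rest $0$. If $H(a,b)=ab$ on the square, every matching with property (P1) has variance $1/(4n^2)$.

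### 3.3 Shuffling and Colliding

Define a symmetric bilinear operator on finite signed measures by
$$\mathbf P(\mu,\nu)\varphi:=\iint H_\varphi\,d\mu\,d\nu,\qquad H_\varphi(v,w):=\tfrac12\big(\varphi(v)+\varphi(w)+\beta(v,w)\mathcal D\varphi(v,w)\big).$$
It maps probability measures to a probability measure, and measures on $\mathbb B$ to a measure on $\mathbb B$. For a random signed measure $e$ on $\mathbb B$, let $\widehat e(\xi):=\int\exp(i\xi\cdot v)\,e(dv)$, and put
$$[e]_1:=\sup_{\|\varphi\|_{(3)}\le1}\|e\varphi\|_2,\qquad[e]_0:=\sup_{\xi\in\mathbb R^3}\|\widehat e(\xi)\|_4,\qquad\mathcal E(e):=[e]_1+[e]_0^2.$$
The functional $\mathcal E$ is convex, and $\mathcal E(e+e')\le2\mathcal E(e)+2\mathcal E(e')$.

The first term is the error of interest. The second controls the product of the errors of two colliding groups. Since it is squared, Monte Carlo accuracy is enough for $[e]_0$.

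**Lemma 3.** *The operator $\mathbf P$ has the following properties.*

1. *$\|H_\varphi\|_{(3)}\le C\|\varphi\|_{(3)}$.*
2. *Let $\mu,\mu'$ be random probability measures on $\mathbb B$, possibly dependent, and let $g,g'$ be deterministic ones. Then*
$$\mathcal E\big(\mathbf P(\mu,\mu')-\mathbf P(g,g')\big)\le C\big(\mathcal E(\mu-g)+\mathcal E(\mu'-g')\big).$$

**Lemma 4.** *Shuffling $n$ points with empirical measure $\mu$ takes $\mathcal O(nL^3)$ operations. For any fixed nonempty interval $J$, the empirical measure $\mu_J$ of the points placed in $J$ satisfies $\mathcal E(\mu_J-\mu)\le CL^3/|J|$.*

**Lemma 5.** *Colliding two groups of size $n=2^m$, with empirical measures $\mu$ and $\mu'$, takes $\mathcal O(nL^3)$ operations. The empirical measure $\mu^{\rm out}$ of the $2n$ resulting velocities satisfies $\mathcal E(\mu^{\rm out}-\mathbf P(\mu,\mu'))\le CL^4/n$.*

The bounds of Lemmas 4 and 5 are uniform over the inputs. By conditioning, applied to each seminorm, they also hold for random inputs.

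### 3.4 The Complete Scheme

Let $\widehat\mu_0$ be the empirical measure of the initial velocities. Its star discrepancy relative to $f_0$ is
$$D_N:=\sup_{x\in\mathbb R^3}\big|(\widehat\mu_0-f_0)\{v:v\le x\}\big|,$$
where the inequality is coordinatewise. We show in Sect. 4.1 that $D_N=\mathcal O(N^{-1}\log^5N)$ is always attainable.

**Theorem 2.** *Let $T>0$ and let $f$ satisfy (1) and (2). Let $c\in C^3(\mathbb R^3)$ satisfy $|\partial^\alpha c(v)|\le(1+|v|)^{M'}$ for $|\alpha|\le3$, where $M'\ge0$. There are constants $C$ and $N_0$, depending only on $T,\omega,M,M'$, such that the following holds for $N\ge N_0$ and all initial velocities of modulus at most $R$.*

1. *The scheme conserves mass, momentum and energy exactly, and uses at most $CN\log^{7/2}N$ operations.*
2. *Its error satisfies*
$$\|\widehat\mu_Tc-f_Tc\|_2\le\Big(D_N+\frac1N\Big)\exp\big(C\sqrt{\log N}\big).$$

*Proof.* In this proof $L:=\lceil\log_2(2N)\rceil$, which bounds the parameter of every routine.

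1\. Velocities change only through elastic collisions. By Lemmas 4 and 5, creating and shuffling class $k$ costs $\mathcal O(N_kL^3)$. Since $\sum_{k\ge2}(k-1)\gamma_k=\int_0^\tau(1-x)^{-1}dx=\Lambda$, we have $\sum_kN_k\le N(1+\Lambda)$. The operation count follows.

2\. We work with the velocities divided by $R$.

**a. Wild's expansion.** Let $F_1$ be the initial empirical measure, and put
$$F_k:=\frac1{k-1}\sum_{i=1}^{k-1}\mathbf P(F_i,F_{k-i}),\qquad g_s:=\sum_{k\ge1}e^{-s}(1-e^{-s})^{k-1}F_k.$$
These are deterministic probability measures on $\mathbb B$. Termwise differentiation gives
$$\frac{d}{ds}g_s=\mathbf P(g_s,g_s)-g_s,\qquad g_0=F_1,\qquad g_\Lambda=\sum_{k\ge1}p_kF_k. \tag{4}$$

**b. The error of a class.** Let $\mu_k$ be the empirical measure of class $k$ when it is created, and let $\epsilon_k:=\mathcal E(\mu_k-F_k)$. Thus $\epsilon_1=0$. Consider a collision of two pieces of size $n$, taken from classes $i$ and $k-i$. Each piece is a fixed interval of a shuffled class. Lemmas 3, 4 and 5 therefore give
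$$\mathcal E\big(\mu^{\rm out}-\mathbf P(F_i,F_{k-i})\big)\le C\big(\epsilon_i+\epsilon_{k-i}+L^4/n\big).$$
This output has weight $n/((k-1)m_k)$ in $\mu_k$, and there are at most $L$ such outputs for each $i$. By convexity, for an absolute constant $C_1$,
$$\epsilon_k\le\frac{C_1}{k-1}\sum_{i<k}\epsilon_i+\frac{C_1L^5}{m_k}.$$
Put $U_k:=\sum_{i=2}^km_i\epsilon_i$. As $m_k$ is nonincreasing,
$$U_k\le\Big(1+\frac{C_1}{k-1}\Big)U_{k-1}+C_1L^5,\qquad\text{so}\qquad U_K\le C_1KL^5(3K)^{C_1}. \tag{5}$$

**c. The final particles.** Their empirical measure is $\widehat g=\sum_{k\le K}(\ell_k/N)\rho_k$, where $\rho_k$ is the empirical measure of the last $\ell_k$ positions of class $k$. Lemma 4 gives $\ell_k[\rho_k-F_k]_1\le CL^3+\ell_k\epsilon_k$, and $\ell_k\le2Km_k$ for $k\ge2$.

Set $\ell_k:=0$ for $k>K$. By the definition of $K$,
$$N\sum_{k>K}p_k=e^\Lambda Np_{K+1}<2(K+1)e^\Lambda.$$
Together with (3), this yields
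$$\sum_k|\ell_k-Np_k|=2\sum_k(Np_k-\ell_k)_+\le2K^2+4(K+1)e^\Lambda.$$
Consequently,
$$N[\widehat g-g_\Lambda]_1\le CKL^3+2KU_K+2K^2+4(K+1)e^\Lambda.$$
From $2\le Np_K\le N\exp(-(K-1)e^{-\Lambda})$ we get $K\le1+e^\Lambda\log N$. Using (5), we obtain
$$[\widehat g-g_\Lambda]_1\le CL^Ce^{C\Lambda}/N. \tag{6}$$

**d. Comparison with the exact solution.** Let $\tilde f_s$ be the law of $v/R$ under $f_{s/(2R)}$. For a signed measure on $\mathbb R^3$, put $\|e\|_*:=\sup\{|e\varphi|:\|\varphi\|_{(3)}\le1\}$. By (2),
$$\int_{|v|>R/2}(1+|v|)^{M'+1}f_t(dv)\le Ce^{-\omega R^2/8}=C/N. \tag{7}$$
After rescaling, (1) becomes, in integrated form,
$$\frac d{ds}\tilde f_s\varphi=\big(\mathbf P(\tilde f_s,\tilde f_s)-\tilde f_s\big)\varphi+\frac12\iint(r-\beta)\,\mathcal D\varphi\,d\tilde f_s\,d\tilde f_s.$$
We have $0\le r-\beta\le\max(|v|,|w|)$, and $r=\beta$ when this maximum is at most $1/2$. By (7), the last term is at most $C\|\varphi\|_{(0)}/N$ in absolute value. Moreover,
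$$\mathbf P(g_s,g_s)-\mathbf P(\tilde f_s,\tilde f_s)=\mathbf P(g_s-\tilde f_s,\ g_s+\tilde f_s),$$
and by part 1 of Lemma 3 this measure has norm at most $C\|g_s-\tilde f_s\|_*$. Equation (4) and Gronwall's inequality give
$$\|g_\Lambda-\tilde f_\Lambda\|_*\le Ce^{C\Lambda}\big(\|g_0-\tilde f_0\|_*+1/N\big). \tag{8}$$

Fix a smooth $\zeta:\mathbb R^3\to[0,1]$ equal to $1$ on $\mathbb B$ and to $0$ outside $2\mathbb B$. If $\|\varphi\|_{(3)}\le1$, then
$$(\zeta\varphi)(v)=-\int1_{\{v\le x\}}\,\partial_1\partial_2\partial_3(\zeta\varphi)(x)\,dx.$$
Rescaling does not change the discrepancy, so $|(g_0-\tilde f_0)(\zeta\varphi)|\le CD_N$. By (7), the function $(1-\zeta)\varphi$ contributes at most $C/N$. Hence
$$\|g_0-\tilde f_0\|_*\le C(D_N+1/N). \tag{9}$$

**e. The cost function.** Take $\varphi(v):=\zeta(v)c(Rv)$. Then $\|\varphi\|_{(3)}\le CR^{M'+3}$ and $\widehat\mu_Tc=\widehat g\varphi$. By (7), $|f_Tc-\tilde f_\Lambda\varphi|\le C/N$. The result follows from (6), (8) and (9), because $R$ and $\Lambda$ are $\mathcal O(\sqrt{\log N})$. $\square$

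*Remark 2.* The estimator $\widehat\mu_Tc$ need not be unbiased, and the bound includes its bias. The scheme does not use $c$, so one run serves for all cost functions.

## 4 Examples

### 4.1 Initial Velocities

Condition $f_0$ on the cube $[-R/2,R/2]^3$, which lies in the ball of radius $R$. By (7), this changes all probabilities by $\mathcal O(1/N)$. Every Borel probability measure on a $d$-dimensional cube admits $N$ points with star discrepancy $\mathcal O(N^{-1}(\log N)^{(3d+1)/2})$, with a constant depending only on $d$ [2]. Thus, for every solution satisfying (2), there are initial velocities for which Theorem 2 gives the error $N^{-1}\exp(\mathcal O(\sqrt{\log N}))$.

This is an existence statement, and Theorem 2 does not count the cost of finding the points. For the usual test problems they are explicit. Suppose that $f_0$ is a finite mixture of product measures, such as Maxwellians or monokinetic beams. Round the mixture weights to multiples of $1/N$, and sample each conditioned component by inversion from Hammersley points. This gives $D_N=\mathcal O(N^{-1}\log^2N)$, using $3N$ inversions and $\mathcal O(N\log N)$ further operations.

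### 4.2 A Gas at Equilibrium

The standard normal distribution $\mathcal M$ on $\mathbb R^3$ is a stationary solution satisfying (2). It already shows that the exponent in Theorem 2 cannot be improved.

**Proposition 1.** *There is $c_0>0$ with the following property. For $N\ge2$ and the empirical measure $\widehat\mu$ of any $N$ random velocities, some smooth $c$ with $\|c\|_{(3)}\le1$ satisfies*
$$\|\widehat\mu c-\mathcal Mc\|_2\ge c_0N^{-1}(\log N)^{-3/2}.$$

*Proof.* Let $Q$ be the tail function of a standard normal variable. Define $x$ by $Q(x)=1/(2N)$, so that $0<x\le\sqrt{2\log N}$, and put $\delta:=1/(6+3x)$. Since $|(\log Q)'(t)|\le1+|t|$, we have $Q(x-\delta)\le3/(4N)$ and $Q(x+\delta)\ge1/(4N)$. Choose smooth functions $c_\pm$ of the first coordinate, with $\|c_\pm\|_{(3)}\le C\delta^{-3}$ and
$$1_{\{v_1>x+\delta\}}\le c_-\le1_{\{v_1>x\}}\le c_+\le1_{\{v_1>x-\delta\}}.$$
If some particle has $v_1>x$, then $\widehat\mu c_+-\mathcal Mc_+\ge1/(4N)$. Otherwise, $\mathcal Mc_--\widehat\mu c_-\ge1/(4N)$. One of these events has probability at least $1/2$, and we normalize the corresponding function. $\square$

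### 4.3 Maxwell Molecules

Replace $|v-w|$ by $1$ in (1), and keep assumption (2). In the scheme, take $\beta:=\chi(|v|^2+|w|^2)$ and $\Lambda:=T$. The proofs apply with the factor $r$ in the collision rate replaced by $1$, and with no rescaling of time. Since $\Lambda$ is now bounded, (6), (8) and (9) give the error bound $(D_N+1/N)(\log N)^C$.

## 5 The Proofs

### 5.1 Proof of Lemma 1

*Proof.* Append to $Z_j$ the $j$th unit vector of $\mathbb R^m$, and call the result $\bar Z_j$. Then $|\bar Z_j|\le\kappa$. With $\bar W_j:=\sum_{i\le j}\tilde s_i\bar Z_i$, we have $\langle\bar W_{j-1},\bar Z_j\rangle=\langle W_{j-1},Z_j\rangle$, so the walk is unchanged. Append to $\theta$ the numbers $x_j-\langle\theta,Z_j\rangle$, and call the result $\bar\theta$. Then $|\sum_js_jx_j|=|\langle\bar\theta,\bar W_m\rangle|$.

Let $E_j$ be the event that no clipping occurs in steps $1,\dots,j$. It is determined by the first $j-1$ signs. We show by induction that, for every vector $u$,
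$$\mathbb E\big[1_{E_j}\exp\langle u,\bar W_j\rangle\big]\le\exp(\lambda|u|^2/2). \tag{10}$$
This is clear for $j=0$. Put $t:=\langle u,\bar Z_j\rangle$ and $u':=u-t\bar Z_j/\lambda$. On $E_j$, the conditional mean of $\tilde s_j$ is $-\langle\bar W_{j-1},\bar Z_j\rangle/\lambda$. By Hoeffding's lemma, the left side of (10) is at most
$$e^{t^2/2}\,\mathbb E\big[1_{E_{j-1}}\exp\langle u',\bar W_{j-1}\rangle\big]\le\exp\big((t^2+\lambda|u'|^2)/2\big).$$
Since $t^2+\lambda|u'|^2=\lambda|u|^2-t^2(1-|\bar Z_j|^2/\lambda)\le\lambda|u|^2$, this proves (10).

Chernoff's bound now gives $\mathbb P(E_{j-1}\setminus E_j)\le2\exp(-\lambda/(2\kappa^2))=2(2m)^{-5}$. Hence $\mathbb P(E_m^c)\le m^{-4}$. It also gives $\|1_{E_m}\langle\bar\theta,\bar W_m\rangle\|_4\le2\sqrt\lambda\,|\bar\theta|$. On $E_m^c$ we use $|\langle\bar\theta,\bar W_m\rangle|\le m\kappa|\bar\theta|$, which contributes at most $\kappa|\bar\theta|$ to the $L^4$ norm. $\square$

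### 5.2 Proof of Lemma 2

We first record two facts that are also needed for Theorem 1. A *spline of level* $l$ is a function on $\mathbb R^d$ that is a polynomial of degree less than $q$ on each cube of level $l$. Let $\Pi_lG$ be the spline formed by the Taylor polynomials of $G$ at the lower corners of the cubes, and let $\Pi_{-1}G:=0$. Taylor's formula gives
$$\sup|G-\Pi_lG|\le C2^{-ql}\|G\|_{(q)}. \tag{11}$$
Next, at most $3^d2^{dl}$ cubes of level $l$ meet $[-1,1]^d$, and all norms on polynomials of degree less than $q$ are equivalent. So a spline $P$ of level $l$ can be written on $[-1,1]^d$ as
$$P=\langle\theta,\Phi_l\rangle,\qquad|\theta|^2\le C2^{dl}\sup|P|^2. \tag{12}$$

*Proof.* We have $\kappa^2\le CL$ and $\log(2m)\le CL$. The second bound is Lemma 1 with $\theta=0$.

For the first, let $\|\varphi\|_{(3)}\le1$, and apply (12) to $\Pi_l\varphi-\Pi_{l-1}\varphi$ for $0\le l\le L$. By (11), this gives a vector $\theta$ with $|\theta|^2\le CL$ and $\langle\theta,Z_j\rangle=\nu_j\Pi_L\varphi$. The squared residuals sum to at most $Cm2^{-6L}\le C$, and Lemma 1 applies. $\square$

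### 5.3 Proof of Theorem 1

*Proof.* We begin with the cost. Each Hilbert index takes $\mathcal O(L)$ operations. A block $A$ meets at most $3^{d_1}$ cubes at each level $l\le l_A$. The moments of $\nu_A$ on all these cubes take $\mathcal O(|A|L)$ operations. Each $\Psi_A(b)$ then has $\mathcal O(L)$ nonzero coordinates, each computed in constant time. If the running sum of the walk is kept in a balanced search tree, a stage costs $\mathcal O(nL^2)$. There are $m<L$ stages. Also $\kappa^2\le CL$, because $\nu_A$ has total variation at most $1$.

1\. This follows from (P1).

2\. Let $H_A(b)$ be the mean of $H(a,b)$ over $a\in A$, and put
$$G_A(b):=\int H(a,b)\,\nu_A(da),\qquad S_j:=\sum_{A\text{ of stage }j}\ \sum_{b\in B_A}H_A(b).$$
Then $S_0=n\overline H$ and $S_m=n\widehat H$. Since $H_{A^\pm}=H_A\pm G_A$,
$$S_{j+1}-S_j=\sum_A\sum_{(b,b')}s_{(b,b')}\big(G_A(b)-G_A(b')\big). \tag{13}$$
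Thus $(S_j)$ is a martingale. Fix a stage and condition on the earlier ones, so that all couples and vectors are fixed. Assume $\|H\|_{(q)}\le1$. We construct a vector $\theta$ for Lemma 1.

**a. Geometry of the blocks.** Let $I_A$ be the smallest interval containing the numbers $t(a)$, $a\in A$. These intervals have disjoint interiors, so their lengths sum to at most $1$. By the definition of $l_A$ and the Hölder property of the curve,
$$2^{-l_A}\le\max(\operatorname{diam}A,\,2^{-L})\le C\big(|I_A|^{1/d_1}+2^{-L}\big).$$
There are at most $2^L$ blocks, and therefore
$$\sum_A2^{-d_1l_A}\le C. \tag{14}$$

**b. Common coordinates.** At level $l$, let $\theta$ represent $\Pi_lH-\Pi_{l-1}H$ as in (12). The squared norm of this part is at most $C2^{(d_1+d_2-2q)l}\le C$. The common coordinates therefore contribute at most $CL$ to $|\theta|^2$. By telescoping, their contribution to $\langle\theta,\Psi_A(b)\rangle$ is
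$$P_A(b):=\int\Pi_{l_A}H(a,b)\,\nu_A(da).$$
This function is a spline of level $l_A$ on $\mathbb R^{d_2}$, and $\sup|G_A-P_A|\le C2^{-ql_A}$ by (11).

**c. Private coordinates.** In the coordinates reserved for $A$, let $\theta$ represent $\Pi_{l_A}G_A-P_A$ at level $l_A$, and $\Pi_lG_A-\Pi_{l-1}G_A$ at each level $l_A<l\le L$. Since $\|G_A\|_{(q)}\le1$, the spline at level $l$ is bounded by $C2^{-ql}$. By (12) and (14), all private coordinates together contribute at most
$$C\sum_A\sum_{l\ge l_A}2^{(d_2-2q)l}\le C\sum_A2^{-d_1l_A}\le C$$
to $|\theta|^2$.

**d. The increment.** We have obtained $|\theta|^2\le CL$ and $\langle\theta,\Psi_A(b)\rangle=\Pi_LG_A(b)$ for every block. By (11), the squared residuals for (13) sum to at most $Cn2^{-2qL}\le C$. Lemma 1 gives $\|S_{j+1}-S_j\|_4\le CL^{3/2}$. The increments are orthogonal, so $\operatorname{Var}(S_m)\le CL^4$.

3\. Apply Lemma 1 to (13) with $\theta=0$. This gives $\|S_{j+1}-S_j\|_4\le CL\sqrt n\sup|H|$, and summing over the stages proves the $L^4$ bound. It also gives
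$$\mathbb E\big[(S_{j+1}-S_j)^2\big]\le CL^2\sum_k\mathbb E\big[G_{A_j(k)}(b_k)^2\big],$$
where $A_j(k)$ is the block that owns $b_k$ at stage $j$. For fixed $k$, the sequence $H_{A_j(k)}(b_k)$ is a martingale with increments $\pm G_{A_j(k)}(b_k)$. By (P1), the expected squares of these increments sum to the variance of $H(a_i,b_k)$ for a uniform index $i$. These variances sum over $k$ to at most $nV$. Hence $\operatorname{Var}(S_m)\le CL^2nV$. $\square$

### 5.4 Proof of Lemma 3

*Proof.* With $dO$ the Haar probability on the orthogonal group,
$$\mathcal D\varphi=2\int\varphi(y+Oz)\,dO-\varphi(y+z)-\varphi(y-z). \tag{15}$$

1\. Let $\|\varphi\|_{(3)}\le1$. By (15), $\|\mathcal D\varphi\|_{(3)}\le C$. The function $\mathcal D\varphi$ is even in $z$ and vanishes on $\{z=0\}$, so all its first derivatives vanish there too. Hence
$$|\nabla\mathcal D\varphi|\le C|z|,\qquad|\mathcal D\varphi|\le C|z|^2.$$
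The derivatives of $|z|$ of order $k$ are $\mathcal O(|z|^{1-k})$. Apply Leibniz's rule to a derivative of $|z|\mathcal D\varphi$ of order at most $3$. A term with $k=2$ contains $\mathcal D\varphi$ or one of its first derivatives, and a term with $k=3$ contains $\mathcal D\varphi$ itself. So every term is bounded on $\{0<|z|<2\}$.

Almost every line parallel to an axis misses $\{z=0\}$, so these are also the weak derivatives on $\{|z|<2\}$. Multiplying by the smooth function $\chi(2|y|^2+2|z|^2)$, which has compact support, gives $\|\beta\mathcal D\varphi\|_{(3)}\le C$.

2\. Let $\mathcal A$ denote, in any dimension, the space of Fourier transforms of finite complex measures, normed by the total variation of the measure. This norm is submultiplicative, and it does not increase under composition with a linear map. By the Cauchy–Schwarz inequality, the Sobolev space $H^2(\mathbb R^3)$ embeds in $\mathcal A$.

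With $\zeta$ as in Sect. 3.4, the function $|z|\zeta(z)$ belongs to $H^2(\mathbb R^3)$. Therefore $\beta=|z|\zeta(z)\chi(|v|^2+|w|^2)$ belongs to $\mathcal A$. From (15) we deduce $\|H_\varphi\|_{\mathcal A}\le C\|\varphi\|_{\mathcal A}$. So there is a deterministic measure $\varpi$, of total variation at most $C\|\varphi\|_{\mathcal A}$, such that for all finite signed measures $\nu,\nu'$,
$$\mathbf P(\nu,\nu')\varphi=\int\widehat\nu(\xi)\,\widehat{\nu'}(\xi')\,\varpi(d\xi,d\xi'). \tag{16}$$

Put $e:=\mu-g$, $e':=\mu'-g'$ and $e'':=\mathbf P(\mu,\mu')-\mathbf P(g,g')$. First write $e''=\mathbf P(e,\mu')+\mathbf P(g,e')$. The Fourier transform of a probability measure is bounded by $1$. Applying (16) to complex exponentials, and using Minkowski's inequality, gives
$$[e'']_0\le C([e]_0+[e']_0).$$

Next write $e''=\mathbf P(e,g')+\mathbf P(g,e')+\mathbf P(e,e')$, and let $\|\varphi\|_{(3)}\le1$. The first term applies $e$ to the deterministic function $\int H_\varphi(\cdot,w)\,g'(dw)$. By part 1, its $L^2$ norm is at most $C[e]_1$. The second term is similar.

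The third measure is carried by $\mathbb B$, so we may replace $\varphi$ by $\zeta\varphi$, whose norm in $\mathcal A$ is at most $C$. By (16) and Hölder's inequality, $\|\mathbf P(e,e')\varphi\|_2\le C[e]_0[e']_0$. Thus
$$[e'']_1\le C\big([e]_1+[e']_1+[e]_0[e']_0\big).$$
The two bounds together prove the claim. $\square$

### 5.5 Proof of Lemma 4

*Proof.* The recursion defines a binary tree with at most $L$ levels, whose nodes are fixed intervals. Each level costs $\mathcal O(nL^2)$ operations, as in Sect. 5.3.

Let $I$ be a node of size $k\ge2$, and let $I'$ be one of its children, of size $k'\in[k/3,2k/3]$. By construction,
$$k'(\mu_{I'}-\mu_I)\varphi=\pm\frac12\sum_js_j\big(\varphi(x_j)-\varphi(x_j')\big)+\mathcal O(\sup|\varphi|),$$
where the last term accounts for an unpaired point. Apply Lemma 2 conditionally on the contents of $I$, treating the real and imaginary parts of exponentials separately. We obtain
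$$[\mu_{I'}-\mu_I]_1\le CL^{3/2}/k,\qquad[\mu_{I'}-\mu_I]_0\le CL/\sqrt k.$$
Sizes grow geometrically along the path to the root. Hence every node $I$ satisfies
$$[\mu_I-\mu]_1\le CL^{3/2}/|I|,\qquad[\mu_I-\mu]_0\le CL/\sqrt{|I|}.$$
The interval $J$ is a disjoint union of at most $2L$ nodes $I$, and $\sum_I\sqrt{|I|}\le\sqrt{2L|J|}$. Therefore $[\mu_J-\mu]_1\le CL^{5/2}/|J|$ and $[\mu_J-\mu]_0\le CL^{3/2}/\sqrt{|J|}$. $\square$

### 5.6 Proof of Lemma 5

*Proof.* The two matchings cost $\mathcal O(nL^3)$, and each of the $L$ rounds of (C3) costs $\mathcal O(nL^2)$. Put
$$\Gamma(\sigma,y,r):=\tfrac12\,r\,\chi(2|y|^2+2r^2)\big(\varphi(y+r\sigma)+\varphi(y-r\sigma)\big),\qquad\psi(\sigma):=\frac1n\sum_j\Gamma(\sigma,y_j,r_j).$$
We have $H_\varphi=\frac12(1-\beta)(\varphi(v)+\varphi(w))+\int\Gamma\,d\sigma$. It follows that $(\mu^{\rm out}-\mathbf P(\mu,\mu'))\varphi=X_1+X_2+X_3+X_4$, where
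$$X_1:=\frac1n\sum_jH_\varphi(v_j,w_j)-\mathbf P(\mu,\mu')\varphi,\qquad X_2:=\frac1n\sum_j\psi(\sigma_j)-\int\psi\,d\sigma,$$
$$X_3:=\frac1n\sum_j\Gamma(\sigma_j,y_j,r_j)-\frac1n\sum_j\psi(\sigma_j),\qquad X_4:=\frac1{2n}\sum_j(\eta_j-\beta_j)\,\nu_j\varphi.$$
It suffices to prove that, for $i=1,\dots,4$,
$$\|X_i\|_2\le CL^2n^{-1}\|\varphi\|_{(3)},\qquad\|X_i\|_4\le CL^2n^{-1/2}\|\varphi\|_{(0)}. \tag{17}$$

**a.** The term $X_1$ is the error of the first matching. Theorem 1 and part 1 of Lemma 3 give (17).

**b.** Given the pairs, $X_2$ is the error of stratified sampling for $\psi$. Ordered by cells, it is an average of $n$ independent centered variables, each bounded by $2\|\varphi\|_{(0)}$. This gives the second bound.

For the first, note that $\psi$ is Lipschitz with constant $C\|\varphi\|_{(3)}$. Let $n_1$ and $n_2$ be the numbers of bands and sectors. The $i$th band from the nearer pole has angular width at most $C(in_1)^{-1/2}$. So the squared diameters of the cells sum to at most
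$$C\Big(n_2\sum_{i\le n_1}\frac1{in_1}+\frac n{n_2^2}\Big)\le CL.$$
Hence $\|X_2\|_2\le C\sqrt L\,n^{-1}\|\varphi\|_{(3)}$.

**c.** Given the pairs and the stratified points, $X_3$ is the error of the second matching for the kernel $(u,y,r)\mapsto\Gamma(\sigma(u),y,r)$. The defining formulas make sense on all of $\mathbb R^6$. The kernel vanishes for $|r|\ge1$, and all derivatives of $\sigma(u)$ are bounded. So the kernel has norm at most $C\|\varphi\|_{(3)}$ in $\|\cdot\|_{(3)}$, and it is bounded by $\|\varphi\|_{(0)}$. Theorem 1 gives (17).

**d.** The initial rounding in (C3) contributes at most $C2^{-L}\|\varphi\|_{(0)}$ to $X_4$. Round $l$ contributes $2^{-l}(2n)^{-1}\sum_js_j\nu_j\varphi$, where the sum runs over a set determined before that round. Applying Lemma 2 conditionally and summing over $l$ gives (17). $\square$

## 6 Conclusion

A Sudoku Latin square uses each particle exactly once and still leaves many binary choices free. Balancing these choices gives, in nearly linear time, a matching with nearly optimal variance for smooth kernels in any dimension. For the homogeneous hard-sphere equation, under the assumptions of Theorem 2, it yields a conservative particle scheme with error $N^{-1+o(1)}$ and cost $N^{1+o(1)}$. The error exponent is the best possible for equally weighted particles.

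The result is asymptotic. We have not optimized the constants or tested the scheme numerically, so we do not know at which values of $N$ it overtakes standard Monte Carlo. The bound deteriorates with the final time, and it does not cover discontinuous cost functions. It remains open whether $\exp(C\sqrt{\log N})$ can be replaced by a power of $\log N$ for hard spheres, and how much of the gain survives in spatially inhomogeneous flows.
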